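# Learning Budgeted Active Classifiers for Decision Lists and Trees under Smooth Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

An active classifier buys attribute values one at a time until it is ready to name a class. Greiner, Grove and Roth showed how to learn the best classifier that tests at most $k$ of $n$ attributes, in time roughly $n^k$. This paper removes $k$ from the exponent, in exchange for an approximation and two assumptions. The concept must be a decision list of width $r$; a decision tree with $s$ leaves is such a list, with $r\le\log_2 s$. The distribution must be $\sigma$-smooth: given all the other attributes, each attribute takes each value with probability at least $\sigma$. Here $\sigma$ may be any inverse polynomial.

For arbitrary test costs and any budget $B$, we learn from random examples a classifier that never spends more than $2rB$. Its error is at most $\epsilon$ plus the least probability with which an always-correct classifier exceeds $B$. The running time is polynomial in $(n/\sigma)^r$ and $1/\epsilon$. We also give an on-line learner that pays for its own tests and keeps to the same allowance, plus $r$ tests, from the first example onward.

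The factor $2r$ is exactly optimal for learners that use subexponentially many examples. Without smoothness, no quasi-polynomial-time learner achieves even the factor $2^{(\log n)^{1-\gamma}}$ for monotone 3-DNF, unless NP has randomized quasi-polynomial-time algorithms.

**Keywords:** cost-sensitive classification, decision lists, decision trees, smoothed analysis, PAC-learnability

## 1 Introduction

An *active classifier* does not receive the description of an instance for free. It chooses an attribute, pays for its value, and repeats this until it is prepared to answer. Learning such a classifier involves two questions: what determines the class, and how can the class be found cheaply?

Consider deciding whether an engine may return to service. Hundreds of inspections are available, at different prices. The right decision follows a list of short rules, such as "if there is metal in the oil and vibration is high, reject the engine". We do not know the rules, but we have records of past engines. Most inspections are nearly always normal, so clearing an engine may take dozens of them. Their outcomes are also strongly correlated, so many different rule lists fit the records. Some of these lists are far more expensive to use than others.

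Greiner, Grove and Roth [GGR02] formalized this task. Their dynamic program learns the best classifier that makes at most $k$ tests, for every concept and distribution, but takes time roughly $n^k$. For an unbounded number of tests, their efficient result covers conjunctions of independent attributes. They proposed approximation, and joint restrictions on the concept and the distribution, as ways to go further.

We carry out this proposal for decision lists of width $r$. This class contains $r$-DNF, $r$-CNF and decision trees of rank $r$. We allow any number of tests, arbitrary costs and strong correlations. Our one requirement on the distribution is that no attribute be *perfectly* predictable from the rest. For example, take any distribution and flip each bit with probability $n^{-10}$ before the instance is labeled. Almost no instance changes. Yet for 3-DNF this turns a problem that is hard to approximate within an almost polynomial factor into one that can be solved within a factor of 6 in polynomial time.

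Section 2 defines the model, and Section 3 shows that the problem is hard under arbitrary distributions. Section 4 gives the main positive result. Section 5 proves that its approximation factor is optimal, and considers other benchmarks, including expected total cost. Section 6 charges the learner for its tests. Section 7 discusses earlier work, and Section 8 lists what remains open. Propositions and corollaries are proved in the text, and theorems in the appendix.

## 2 Framework

Instances belong to $X=\{0,1\}^n$. They are drawn from an unknown distribution $P$ and labeled by an unknown concept $\varphi:X\to\{T,F\}$. Reading attribute $i$ costs $c_i\ge0$, and $c(S)=\sum_{i\in S}c_i$. Until Section 6, the learner receives complete labeled instances. Logarithms written $\log$ have base 2.

An active classifier $\alpha$ is a deterministic procedure that reads attributes adaptively and returns a label. It may be represented by any program. We write $\mathrm{cost}_\alpha(x)$ for what it spends on $x$, and $\mathrm{er}(\alpha)$ for the probability that its label is wrong.

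A *term* is a conjunction of literals on distinct attributes. For a term $t$, let $x^t$ be the instance obtained from $x$ by overwriting the attributes of $t$ so that $t$ holds.

**Definition 1 (Decision List)** *A* rule *is a pair $(t,b)$ of a term and a label. An $r$-decision list is a sequence of rules whose terms have at most $r$ literals, at least one of the terms being empty. Its value on $x$ is the label of the first rule whose term $x$ satisfies.*

Throughout, $r\geq1$. The number of possible rules is
$$N=2\sum_{i=0}^r\binom ni2^i\le2(2n+1)^r .$$

**Definition 2 (Smoothness)** *Let $x^{\oplus i}$ be $x$ with attribute $i$ flipped. For $0<\sigma\le1/2$, the distribution $P$ is $\sigma$-smooth if, for all $x$ and $i$,*
$$P(x)\ \ge\ \sigma\,\big(P(x)+P(x^{\oplus i})\big).$$

Product distributions with all means in $[\sigma,1-\sigma]$ satisfy this condition. The condition is linear, so all their mixtures satisfy it too. In particular, any distribution becomes $\sigma$-smooth when its bits are flipped independently with probability $\sigma$. The flipped instance is the one that $\varphi$ labels, so this is not a model of measurement noise.

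An *evaluator* is an active classifier that returns $\varphi(x)$ for every $x\in X$. Our benchmark is the least probability with which an evaluator overruns a budget $B\geq 0$:
$$\mathrm{over}(B)=\min_{\text{evaluators }\alpha^*}P\big(\mathrm{cost}_{\alpha^*}(x)>B\big).$$
The evaluator may depend on both $\varphi$ and $P$, and may have exponential size.

**Definition 3 (Stretch)** *A learner achieves* stretch $\rho$ *for a class of concepts and distributions if, given $c$, $B$, $\epsilon$, $\delta$ and random examples, it returns an active classifier $\alpha$ that satisfies $\mathrm{cost}_\alpha(x)\le\rho B$ for all $x$ and, with probability at least $1-\delta$,*
$$\mathrm{er}(\alpha)\le\mathrm{over}(B)+\epsilon .$$

For example, if $k$ tests always suffice to evaluate $\varphi$, then $\alpha$ must reach error $\epsilon$ with $\rho k$ tests. This differs from the PACT criterion of [GGR02], which asks for additive closeness to the optimal expected total cost. We return to that objective in Section 5.3.

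We will in fact compete with a stronger benchmark. A set $S$ of attributes is a *certificate* for $x$ if every instance that agrees with $x$ on $S$ has the label $\varphi(x)$. Let $\mathrm{cert}_{\varphi,c}(x)$ be the least cost of a certificate for $x$. The attributes read by an evaluator form a certificate, so
$$P\big(\mathrm{cert}_{\varphi,c}(x)>B\big)\le\mathrm{over}(B).\tag{1}$$

## 3 Why Restrict the Distribution?

For fixed $r$, decision lists are PAC-learnable in polynomial time under every distribution [Riv87]. One might hope that test costs could be controlled in the same generality. They cannot, even approximately.

**Theorem 4** *Fix $\gamma\in(0,1)$, and suppose that some problem in NP has no bounded-error randomized algorithm running in quasi-polynomial time. Then no quasi-polynomial-time learner achieves stretch $2^{(\log n)^{1-\gamma}}$ for monotone 3-DNF under all distributions. This holds for $\epsilon=\delta=1/10$, under the promise $\mathrm{over}(B)=0$, and for every representation of the classifier that can be run in quasi-polynomial time.*

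In the proof, the label is easy to compute from a complete instance: it is just the disjunction of a known set of attributes. The difficulty lies entirely in finding a cheap way to compute it.

The hard instances depend on certain combinations of attribute values never occurring. Labels for those combinations would tell the learner which attributes the concept really uses. Under a smooth distribution such labels eventually appear, and the next section shows how to use them.

## 4 Learning under Smooth Distributions

### 4.1 Evaluating a List within a Budget

The procedure in Figure 1 turns any $r$-decision list $h$ into an active classifier. It works on the first rule that has not yet been falsified, which we call the *current* rule. It pays equal installments toward all unread attributes of that rule, and reads an attribute once it is fully paid for. Installments are recorded in two accounts, one for each label.

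```
Algorithm Evaluate(h, c, B)
  due[i] := c_i for every attribute i
  spent[T] := 0;  spent[F] := 0
  Loop
    (t, b) := first rule of h not falsified by the values read so far
    U := the unread attributes of t
    If U is empty, Return b                                  [E1]
    Δ := min { due[i] : i in U }
    If spent[b] + Δ > B, Return b                            [E2]
    spent[b] := spent[b] + Δ
    due[i] := due[i] − Δ for every i in U
    Read the first attribute i in U with due[i] = 0
End Algorithm
```
*Figure 1: Budgeted evaluation of a decision list*

Line [E2] may look reckless, since it returns the label of a rule that has not been verified. The reason is that a certificate for the opposite label would have to exclude every rule with label $b$ encountered so far. If the account for $b$ overflows, no certificate of cost $B$ can do this.

That argument treats the rules of $h$ as true. We need much less. Call a rule $(t,b)$ *sound at $x$* if $\varphi(x^t)=b$. This condition concerns a single instance within distance $r$ of $x$.

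**Proposition 5** *Let $h$ be an $r$-decision list and let $\varphi$ be any concept.*

*(a) Evaluate$(h,c,B)$ spends at most $2rB$ on every instance.*

*(b) If $\mathrm{cert}_{\varphi,c}(x)\le B$ and every rule that becomes current on $x$ is sound at $x$, then it returns $\varphi(x)$.*

**Proof:** Each completed iteration reads a new attribute, so the procedure stops. Attribute $i$ is read only after $\mathit{due}[i]$ has fallen from $c_i$ to 0. An iteration that adds $\Delta$ to an account lowers the sum of all dues by at most $r\Delta$. Neither account exceeds $B$, which proves (a).

For (b), suppose first that the procedure stops at [E1] with current rule $(t,b)$. Then $x^t=x$, and soundness gives $b=\varphi(x)$.

Suppose instead that it stops at [E2] with a label $b\ne\varphi(x)$. Let $S$ be a certificate for $x$ with $c(S)\le B$. Consider any iteration, including the last, whose current rule $(t,b)$ has this label. The attributes of $t$ already read agree with $t$, so $x^t$ differs from $x$ only within $U$. Since $\varphi(x^t)=b\ne\varphi(x)$, the set $U$ meets $S$.

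Each completed iteration of this kind therefore lowers $\sum_{i\in S}\mathit{due}[i]$ by at least its $\Delta$. Dues are nonnegative and never rise. Hence in the last iteration
$$\Delta\le\sum_{i\in S}\mathit{due}[i]\le c(S)-\mathit{spent}[b]\le B-\mathit{spent}[b].$$
This contradicts the test in [E2]. ∎

The certificate in this proof belongs to the unknown concept $\varphi$. The procedure never has to find it, and we assume nothing about the cost of evaluating $h$ exactly.

### 4.2 Learning the List

If a current rule $(t,b)$ is unsound at $x$, then $h$ makes an ordinary classification error at $x^t$. Smoothness bounds how much less likely $x^t$ can be than the instances that lead to it. So a sufficiently accurate list is nearly always safe to use.

**Theorem 6** *Let $P$ be $\sigma$-smooth.*

*(a) For every concept $\varphi$ and every $r$-decision list $h$, there is a set $Z\subseteq X$ with*
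$$P(Z)\le\sigma^{-r}\,P\big(h(x)\ne\varphi(x)\big)$$
*that has the following property. For all costs $c$, all budgets $B$, and all $x\notin Z$ with $\mathrm{cert}_{\varphi,c}(x)\le B$, Evaluate$(h,c,B)$ returns $\varphi(x)$.*

*(b) Suppose $\varphi$ is an $r$-decision list. A learner that is given $r$ and $\sigma$ can use*
$$\left\lceil\frac{N\ln N+\ln(1/\delta)}{\epsilon\,\sigma^r}\right\rceil$$
*examples, and time $(n/\sigma)^{O(r)}\,\mathrm{poly}(1/\epsilon,\log(1/\delta))$, to find an $r$-decision list $h$ that has error at most $\epsilon\sigma^r$ with probability at least $1-\delta$. Returning Evaluate$(h,c,B)$ achieves stretch $2r$.*

The bounds on learning do not depend on the number of tests that classification requires. The stretch does not depend on $n$, $\epsilon$ or $\sigma$. Moreover, one learned list serves all costs and budgets, so these may be chosen after training.

**Corollary 7** *Under $\sigma$-smooth distributions, concepts computed by decision trees with at most $s\geq2$ leaves can be learned with stretch $2\log s$, in time $(n/\sigma)^{O(\log s)}\,\mathrm{poly}(1/\epsilon,\log(1/\delta))$.*

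**Proof:** Such a tree is equivalent to a $\lfloor\log s\rfloor$-decision list with at most $s$ rules [EH89, Blu92]. ∎

For inverse-polynomial $\sigma$, this matches the $n^{O(\log s)}$ time of the Ehrenfeucht–Haussler algorithm [EH89], which ignores test costs. The evaluator that sets the benchmark need not be the small tree that defines the concept.

### 4.3 Arbitrary Blocking

In [GGR02], a *blocker* may reveal some attributes for free before classification begins. We allow the revealed set to be random and to depend on the instance in any way. The classifier simply runs Evaluate with the costs of the revealed attributes set to zero.

**Corollary 8** *In the setting of Theorem 6(b), the following holds with probability at least $1-\delta$, simultaneously for all blockers. The classifier spends at most $2rB$. Its error is at most $\epsilon$ plus the probability that every certificate costs more than $B$ when revealed attributes are free.*

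**Proof:** The set $Z$ does not depend on $c$, so $c$ may vary with the instance. ∎

## 5 Limits and Extensions

### 5.1 The Factor $2r$ Is Optimal

The factor $r$ comes from paying toward $r$ attributes at once, and the factor 2 from keeping two accounts. Neither can be reduced.

**Theorem 9** *For every $r\ge1$ and $\rho<2r$ there are constants $\sigma,\epsilon,\delta>0$ such that achieving stretch $\rho$ for $r$-decision lists under $\sigma$-smooth distributions requires $\Omega(2^n)$ examples. This holds even if the learner knows $\varphi$ and has unlimited computation time.*

The proof uses an evaluator of exponential size, which looks up a cheap certificate in a table indexed by free attributes. If only efficient evaluators count, a factor linear in $r$ is still needed, for computational reasons.

**Proposition 10** *Fix $r\ge3$ and $\rho<r-1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no learner running in time $\mathrm{poly}(n,1/\sigma,1/\epsilon)$ achieves stretch $\rho$ for monotone $r$-DNF under $\sigma$-smooth distributions with a classifier that runs in such time. This holds for unit costs, even if $\mathrm{over}(B)$ is defined using only polynomial-time evaluators.*

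**Proof:** Minimum vertex cover in $r$-uniform hypergraphs is NP-hard to approximate within any constant factor below $r-1$ [DGKR05]. Given a hypergraph with $v$ vertices, take $v^2$ disjoint copies, with $M$ edges in all. Let $\varphi$ have one attribute per vertex and one term per edge. Put $\epsilon=1/(4(M+1))$ and $\sigma=\epsilon/n$. To draw an instance, choose uniformly among the zero vector and the $M$ edge indicators, and flip each bit with probability $\sigma$.

Suppose the hypergraph has a cover of size $k$. An evaluator reads this cover in each copy, and returns $F$ if all values are 0. At the first 1 it reads that whole copy. It returns $T$ if it finds a true term there, and otherwise reads everything. If no bit was flipped, it spends at most $B=v^2k+v$. Thus $\mathrm{over}(B)\le\epsilon$.

A classifier with error at most $2\epsilon$ is correct on all $M+1$ unflipped instances, since each has probability at least $(1-\epsilon)/(M+1)>2\epsilon$. The attributes it reads on the zero vector must therefore meet every edge. In some copy they form a cover of size at most $\rho(k+1/v)$. Trying every $k$ approximates vertex cover within $\rho(1+1/v)$. ∎

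### 5.2 Competing with Classifiers That Err

Our benchmark so far has been always correct. The guarantee extends to classifiers that make mistakes, although their error is magnified.

**Proposition 11** *In the setting of Theorem 6(b), with probability at least $1-\delta$ the learned classifier $\alpha$ satisfies, for every active classifier $\alpha^*$,*
$$\mathrm{er}(\alpha)\le P\big(\mathrm{cost}_{\alpha^*}(x)>B\big)+(1+\sigma^{-r})\,\mathrm{er}(\alpha^*)+\epsilon .$$

**Proof:** Let $\psi$ be the function that $\alpha^*$ computes. Then $\alpha^*$ is an evaluator for $\psi$, and $P(h\ne\psi)\le\epsilon\sigma^r+\mathrm{er}(\alpha^*)$. Apply Theorem 6(a) and (1) to $\psi$, and add the probability that $\psi\neq\varphi$. ∎

### 5.3 Expected Total Cost

The *expected total cost* $EC_P(\alpha)$ is the expected cost of the tests plus the expected misclassification penalty. Let $err_M$ be the larger of the two penalties. For this objective no constant factor is attainable. For fixed $r$, the best general guarantee has the order of the geometric mean of the evaluator's cost and the penalty.

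**Theorem 12** *(a) In the setting of Theorem 6(b), suppose the learner is given $K>0$ such that some evaluator has expected cost at most $K$. With probability at least $1-\delta$, it can return a classifier with*
$$EC_P(\alpha)\le\sqrt{8rK\,err_M}+\epsilon\,err_M .$$

*(b) Fix $k\ge2$. Let $\varphi$ be a known disjunction of $k$ unit-cost attributes, let all other attributes be free, and let both penalties be $k^2$. There is a $\sigma>0$ such that the following holds for all large $n$. For every learner using at most $2^{n-k-1}$ examples, there is a $\sigma$-smooth $P$ under which some evaluator has expected cost at most $K=4$, while the mean of $EC_P(\alpha)$ over runs of the learner is at least $\sqrt{K\,err_M}/20$.*

### 5.4 Summary

| Concepts | Distributions | Stretch | Result |
|---|---|---|---|
| $r$-decision lists | $\sigma$-smooth | $2r$ | time $(n/\sigma)^{O(r)}$ |
| trees with $s$ leaves | $\sigma$-smooth | $2\log s$ | time $(n/\sigma)^{O(\log s)}$ |
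| $r$-decision lists | $\sigma$-smooth | any constant below $2r$ | $\Omega(2^n)$ examples, for some constant $\sigma,\epsilon,\delta$ |
| monotone 3-DNF | arbitrary | $2^{(\log n)^{1-\gamma}}$ | hard, under the assumption of Theorem 4 |

*Table 1: Learning within a budget. The time bounds omit $\epsilon$ and $\delta$.*

## 6 On-Line Learning

We now charge the learner for every attribute it reads. The on-line learner of [GGR02] has exponentially long exploration phases, in which it buys all $n$ attributes of each instance. Under our assumptions, no exploration phase is needed.

The concept is fixed, but the rest of the environment may change. In each round, an adversary who has seen the whole history chooses a $\sigma$-smooth distribution, a cost vector $c$ and a budget $B$. It announces $c$ and $B$, and an instance is then drawn. The learner buys attributes, predicts, and is told the correct label.

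```
Algorithm OnLine(r)
  Give each of the N possible rules level 1
  In each round, with costs c and budget B:
    h := all rules in order of increasing level (ties in a fixed order)
    Run Evaluate(h, c, B); let (t, b) be the rule at which it stops
    Read any attributes of t that are still unread
    Predict b and receive the label y
    If t is satisfied and b ≠ y, add 1 to the level of (t, b)
End Algorithm
```
*Figure 2: Learning and classifying together*

The learner changes its list only when it has seen a rule fail. After other mistakes it does nothing, because it cannot tell which rule was responsible. Smoothness ensures that the informative mistakes are frequent enough.

**Theorem 13** *Let $\varphi$ be an $r$-decision list with $\ell$ rules, and let the distribution in every round be $\sigma$-smooth. In each round, OnLine$(r)$ spends at most $2rB+r\max_ic_i$ and uses $n^{O(r)}$ operations. Over the entire infinite sequence, the expected number of rounds in which it errs although $\mathrm{cert}_{\varphi,c}(x)\le B$ is at most*
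$$\ell N\sigma^{-r}.$$
*The learner need not know $\ell$ or $\sigma$.*

For example, suppose that costs are 1 and that $k$ tests always suffice to evaluate $\varphi$. The learner then reads at most $r(2k+1)$ attributes of any instance. For fixed $r$ and inverse-polynomial $\sigma$, it makes polynomially many mistakes in expectation over its whole lifetime.

## 7 Related Work

**Learning with test costs:** The model is that of [GGR02]. Their dynamic program needs no assumption on the concept or distribution and comes within $\epsilon$ of the best $k$-test classifier, so our results do not subsume it. Under a smooth distribution it can also be applied to a tree with $s$ leaves by truncating at depth $\ln(s/\epsilon)/\sigma$. That puts $1/\sigma$ in the exponent, whereas Corollary 7 has it in the base. Kaplan, Kushilevitz and Mansour [KKM05] study learning with attribute costs, chiefly for a single clause. Occam algorithms such as Haussler's [Hau88] bound the size of the hypothesis in terms of the size of the target, which can be far larger than the cost of evaluating it.

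**Evaluating a known concept:** Approximation algorithms are known under product distributions for concepts given as both a DNF and a CNF [DHK14], and for monotone $r$-DNF [AHKÜ17]. Blanc, Lange and Tan [BLT21] treat arbitrary functions under the uniform distribution, given black-box access, with a ratio governed by total influence. These works obtain multiplicative guarantees for expected cost, which Theorem 12(b) rules out in our setting. Ghuge, Moondra and Singh [GMS26] study certification with correlated inputs. Our learner knows neither the concept nor the distribution, and cannot ask for the labels of instances of its choice.

**Certificates:** Proposition 5 combines two established ideas. Charging tests to a certificate of the opposite label goes back to Blum and Impagliazzo [BI87]; see [TWXZ13, DM22] for arguments that repeatedly read a short certificate. Paying equal installments is the method of [BE81], and balancing expenditure is central to [CFG+02]. The case $h=\varphi$ is a variant of these arguments. Our contribution is that soundness at a few neighbors of the instance suffices, so that a learned list can be charged to the certificates of a different, unknown function.

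**Smoothness:** Definition 2 is the local smoothness of Awasthi, Feldman and Kanade [AFK13], who use it with a constant parameter and membership queries. Transferring a small error bound to neighboring instances also underlies work on adversarially robust learning [GKKW21].

**On-line learning:** Keeping rules in levels and demoting those that fail is the standard mistake-bound method for decision lists [HSW90, Blu98]. Theorem 13 shows that it can be run on the few attributes that Evaluate reads. Learners that see only part of each training instance are studied in [BDD98, BDJ+98], where the goal is to classify complete instances.

**Hardness:** The lower bounds of [HJLT96, KST23] concern the size of an explicit list or tree, whereas Theorem 4 restricts only the tests performed. Its proof uses standard list decoding for Label Cover. Hiding a label in a samplable distribution, so that recovering it requires solving a hard instance, is also the strategy of Hirahara [Hir22].

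## 8 Conclusions and Future Work

Under smooth distributions, learning a cheap active classifier for an $r$-decision list reduces to learning the list somewhat more accurately. The loss in cost is $2r$, and this is optimal. The learning can be done on-line at nearly the same cost per instance. An inverse-polynomial amount of smoothness is enough, while with none the problem is hard already for $r=3$.

Several questions remain. Theorem 4 does not apply to small decision trees, and we do not know whether they can be learned in quasi-polynomial time with polylogarithmic stretch under all distributions. The factor $\sigma^{-r}$ in Proposition 11 means that we compete only weakly with classifiers that accept errors in order to use cheap proxies. Finally, the lower bound in Theorem 12(b) uses a very large evaluator, so better guarantees for expected cost may be possible against small ones.

## A Proofs

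**Proof of Theorem 4:** A *Label Cover* instance consists of a bipartite graph with $M$ edges and no isolated vertices, an alphabet $\Sigma$, and a relation $\Pi_e\subseteq\Sigma^2$ for each edge $e$. Its size is $L=M|\Sigma|^2$. Its value is the largest fraction of edges $e=(u,v)$ with $(A(u),A(v))\in\Pi_e$, over all labelings $A$ of the vertices. We use the following consequence of the PCP theorem and parallel repetition [ALM+98, Raz98].

> For every $\gamma\in(0,1)$ there is a quasi-polynomial-time reduction from 3SAT to Label Cover that maps satisfiable formulas to instances of value 1, and unsatisfiable formulas to instances of value at most $\theta=2^{-(\log L)^{1-\gamma/2}}$.

We may assume that $L$ is large. Put
$$q=2^{\lfloor(\log L)^{1-\gamma/2}/14\rfloor},\qquad p=q^{-2},\qquad R=q^5,\qquad B=3qM .$$
Then $\theta\le q^{-14}$ and $Rp^2=q$.

*The attributes.* For each $j=1,\dots,R$ create:

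- a *vertex attribute* $x_{j,v,a}$, of cost $p^2\deg(v)/2$, for each vertex $v$ and each $a\in\Sigma$;
- an *edge attribute* $x_{j,e,a,b}$, of cost 1, for each edge $e=(u,v)$ and each $(a,b)\in\Pi_e$. Its *ends* are $x_{j,u,a}$ and $x_{j,v,b}$.

There are at most $3RL\le L^2$ attributes. Add free attributes that are always 0 until $n=L^2$. The stretch $\rho=2^{(\log n)^{1-\gamma}}$ then satisfies $\rho/q\to0$, and $q$ grows faster than every power of $\log n$.

*The examples.* Draw a pair $(x,y)$ as follows, making all choices independently. Choose $y\in\{T,F\}$ uniformly. Set each vertex attribute to 1 with probability $p$. For each $j$, choose an edge $e_j$ uniformly. Set $x_{j,e,a,b}=1$ exactly when $y=T$, $e=e_j$, and both ends are 1. No labeling is needed to draw these pairs.

*Value 1.* Let $A$ satisfy every edge, and define the monotone 3-DNF
$$\varphi=\bigvee_j\ \bigvee_{e=(u,v)}x_{j,u,A(u)}\wedge x_{j,v,A(v)}\wedge x_{j,e,A(u),A(v)} .$$
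Call $(j,e)$ *live* if the first two literals of its term hold. An evaluator reads all the attributes $x_{j,v,A(v)}$, at total cost $Rp^2M=qM$, and then reads the third literal of each live pair.

The number of live pairs, divided by $M$, is a sum of $R$ independent variables in $[0,1]$ with total mean $q$. By the Chernoff bound it exceeds $2q$ with probability at most $e^{-q/3}$. Outside this event the evaluator spends at most $B$. Also, $\varphi(x)=y$ unless $y=T$ and no pair $(j,e_j)$ is live. This second event has probability at most $(1-p^2)^R\le e^{-q}$.

Let $P$ be the distribution of $x$ conditioned on neither event occurring. Then $\mathrm{over}(B)=0$. An example from $(P,\varphi)$ is within total variation distance $2e^{-q/3}$ of $(x,y)$, so two samples of quasi-polynomial size are within distance $o(1)$. Given our pairs, the learner therefore returns, with probability at least $0.9-o(1)$, a classifier that spends at most $\rho B$ and mispredicts $y$ with probability at most $0.1+o(1)$.

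*Value at most $\theta$.* Let $\alpha$ be any classifier that always spends at most $\rho B$. Draw the vertex attributes, and run $\alpha$ with all edge attributes equal to 0, as when $y=F$. Call $(j,e)$ *touched* if this run reads some $x_{j,e,a,b}$ whose ends are both 1. Let $J$ be the number of touched pairs.

With the same vertex attributes and $y=T$, the run is identical unless some $(j,e_j)$ is touched. The edges $e_j$ are independent of the first run. So the two runs differ with probability at most $E[J]/M$.

In the first run, given the history so far, each unread vertex attribute is 1 with probability $p$. Consider the edge attributes that are read while at least one end is still unread. There are at most $\rho B$ of them, so they contribute at most $p\rho B/M=3\rho/q$ to $E[J]/M$.

For the other touched pairs, let $F_{j,v}$ be the set of $a$ for which $x_{j,v,a}$ is read and equals 1. Each such pair $(j,e)$, with $e=(u,v)$, is *covered*, meaning that $\Pi_e$ meets $F_{j,u}\times F_{j,v}$. Put
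$$w_j=\frac1M\sum_{e=(u,v)}\frac{|F_{j,u}|+|F_{j,v}|}2 .$$
The quantity $p^2M\sum_jw_j$ is the cost of the vertex attributes that are read and equal 1. Its expectation is $p$ times the expected cost of all vertex attributes read, and so is at most $p\rho B$. Hence $E[\sum_jw_j]\le3\rho q^3$.

Fix $j$ and the sets $F_{j,v}$. At most a $w_j/q^4$ fraction of the edges have $(|F_{j,u}|+|F_{j,v}|)/2>q^4$. Every other edge has $|F_{j,u}|\,|F_{j,v}|\le q^8$. Label each vertex by an independent uniform member of its set, or arbitrarily if the set is empty. This satisfies each covered edge of the second kind with probability at least $q^{-8}$. Those edges therefore make up at most a $q^8\theta$ fraction of all edges. Summing over $j$ gives
$$\frac{E[J]}M\le\frac{3\rho}q+\frac{3\rho q^3}{q^4}+Rq^8\theta\le\frac{6\rho+1}q=o(1).$$
Thus $\alpha$ mispredicts $y$ with probability at least $1/2-o(1)$.

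*The decision procedure.* Run the learner on our pairs, rejecting if it exceeds its time bound. Modify its classifier to return $F$ whenever it is about to exceed its own time bound or the allowance $\rho B$. Estimate its error on fresh pairs, and accept if the estimate is below $0.3$. By the two cases above, this decides 3SAT with bounded error in quasi-polynomial time. ∎

Theorems 6 and 13 use smoothness only through the following lemma.

**Lemma 14** *If $P$ is $\sigma$-smooth and $t$ has at most $r$ literals, then for every $E\subseteq X$,*
$$P(\{x:x^t\in E\})\le\sigma^{-r}P(E).$$

**Proof:** If $t$ is a single literal on attribute $i$, the left side is the sum of $P(y)+P(y^{\oplus i})$ over those $y\in E$ that satisfy $t$. This is at most $P(E)/\sigma$. For a longer term, the map $x\mapsto x^t$ is a composition of at most $r$ such maps. ∎

**Proof of Theorem 6:** (a) Write the rules of $h$ as $(t_1,b_1),(t_2,b_2),\dots$. Let $E_j$ be the set of instances $y$ whose first satisfied rule is the $j$th and for which $\varphi(y)\ne b_j$. These sets partition the set on which $h\neq\varphi$. Define
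$$Z=\bigcup_j\{x:x^{t_j}\in E_j\}.$$
Lemma 14 gives $P(Z)\le\sigma^{-r}\sum_jP(E_j)=\sigma^{-r}P(h\ne\varphi)$.

Now fix $c$, $B$ and $x\notin Z$, and suppose that rule $j$ becomes current on $x$. The values read by then do not falsify $t_j$, so $x^{t_j}$ agrees with all of them. They falsify every earlier rule, so $j$ is the first rule that $x^{t_j}$ satisfies. Since $x^{t_j}\notin E_j$, we have $\varphi(x^{t_j})=b_j$. Every current rule is therefore sound at $x$, and Proposition 5(b) applies.

(b) Given a sample labeled by an $r$-decision list, Rivest's algorithm [Riv87] finds a consistent $r$-decision list in time polynomial in $N$ and the sample size. Every $r$-decision list is equivalent to an ordering of all $N$ rules, so there are at most $N^N$ such functions. With $m$ examples, the probability that some consistent list has error above $\epsilon\sigma^r$ is at most $N^Ne^{-m\epsilon\sigma^r}$. For the stated sample size this is at most $\delta$.

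Outside that event, $P(Z)\le\epsilon$. Part (a) and (1) bound the error of Evaluate by $\mathrm{over}(B)+\epsilon$, and Proposition 5(a) bounds its cost by $2rB$. ∎

The next two lower bounds share a construction. Write $x=(u,z)$, where $z$ consists of $d$ attributes of cost 1 and $u$ consists of $n-d$ free attributes. The concept is fixed and depends only on $z$. Given $0<\tau\le1/2$ and a table $g:\{0,1\}^{n-d}\to\{0,1\}^d$, define $P_g$ as follows. Draw $u$ uniformly. With probability $1-\tau$ set $z=g(u)$, and otherwise draw $z$ uniformly.

**Lemma 15** *Every $P_g$ is $\tau2^{-d-1}$-smooth. Suppose the entries of $g$ are drawn independently from a distribution $D$, and a learner produces $\alpha$ from at most $2^{n-d-1}$ examples of $P_g$. Let $(u,z)$ be a fresh instance. There is an event of probability at least $1/4$, conditioned on which $z$ has distribution $D$ and is independent of $(\alpha,u)$.*

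**Proof:** Every value of $2^{n-d}P_g(x)$ lies in $[\tau2^{-d},1]$, which gives smoothness. Take the event that $u$ does not occur in the sample and that $z$ was set to $g(u)$ rather than redrawn. Its probability is at least $(1-\tau)/2$. On this event, the entry $g(u)$ has played no part in producing the sample. ∎

**Proof of Theorem 9:** Choose $m$ so that $\rho(m+r)<2mr$, and put $d=2mr$ and $B=m+r$. Divide $z$ into $2m$ blocks of size $r$. The $j$th rule of $\varphi$ tests whether block $j$ is all ones. The labels alternate, and the default label is opposite to that of rule $2m$.

Every $z$ has a certificate of size at most $B$. It consists of the attributes of the first satisfied rule, together with one zero from each earlier rule of the opposite label.

On the other hand, no decision tree of depth less than $d$ computes $\varphi$. To see this, we show that each label is taken on an odd number of assignments. For the list consisting of rule $2m$ and the default, the two counts are $1$ and $2^r-1$. Prefixing a rule with label $b$ on a new block multiplies the count of the other label by $2^r-1$. That count stays odd, and so does the count of $b$, since the total is even. In a tree of depth less than $d$, however, every leaf receives an even number of assignments.

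Let $D$ be uniform, and put $\tau=\epsilon=\delta=2^{-d-4}$ and $\sigma=\tau2^{-d-1}$. An evaluator that knows $g$ reads $u$, and then reads the attributes of a smallest certificate for $g(u)$. If their values agree with $g(u)$ it stops, and otherwise it reads everything. So $\mathrm{over}(B)\le\tau$ under every $P_g$. A learner with stretch $\rho$ thus has mean error at most $\tau+\epsilon+\delta<2^{-d-2}$.

Suppose it uses at most $2^{n-d-1}$ examples. For each fixed $u$, its classifier is a decision tree on $z$ of depth at most $\rho B<d$. This tree errs with probability at least $2^{-d}$ under $D$. By Lemma 15, the mean error for a random $g$ is at least $2^{-d-2}$, a contradiction. ∎

**Proof of Theorem 12:** (a) Markov's inequality gives $\mathrm{over}(B)\le K/B$. By Theorem 6(b),
$$EC_P(\alpha)\le2rB+err_M\,(K/B+\epsilon).$$
Take $B=\sqrt{K\,err_M/(2r)}$.

(b) Use Lemma 15 with $d=k$ and $\tau=1/k$. Let $D$ be uniform on the zero vector and the $k$ unit vectors.

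Every decision tree has expected total cost at least $k/2$ under $D$. If it errs on one of these vectors, its expected penalty is at least $k^2/(k+1)\ge k/2$. If it does not, it reads all $k$ attributes on the zero vector. It then makes at least $i$ tests on the unit vector whose 1 comes $i$th in that order, so its expected cost is at least $(1+\dots+k)/(k+1)=k/2$. Hence the learner's mean total cost, averaged over $g$, is at least $k/8$.

An evaluator that knows $g$ reads $u$. If $g(u)$ is a unit vector, it reads the indicated attribute and stops if the value is 1. In all other cases it reads all of $z$. Let $\pi_g$ be the fraction of entries of $g$ equal to the zero vector. The expected cost is at most $1+k(\tau+\pi_g)$, which is at most 4 when $\pi_g\le2/k$.

By the law of large numbers, $\pi_g\le2/k$ with probability tending to 1 as $n$ grows. Total costs never exceed $k+k^2$. So for large $n$, some $g$ with $\pi_g\le2/k$ gives the learner mean total cost at least $k/10=\sqrt{K\,err_M}/20$. ∎

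**Proof of Theorem 13:** The cost bound follows from Proposition 5(a), since at most $r$ further attributes are read. The bound on operations is immediate.

We first bound the number of *demotions*, that is, increases in level. We may assume that the rules of $\varphi$ are distinct and that the last has the empty term. We claim that the $j$th rule of $\varphi$ always has level at most $j$. Consider the first demotion that would violate this. The instance satisfies the $j$th rule and has the opposite label, so it also satisfies the $i$th rule of $\varphi$ for some $i<j$. That rule has level at most $i$, so it precedes the $j$th rule in $h$. But every rule before the one at which Evaluate stops has been falsified. This contradiction proves the claim.

In particular, some rule with the empty term always has level at most $\ell$, so no rule of higher level is ever current. Each rule is therefore demoted at most $\ell$ times, and there are at most $\ell N$ demotions in all.

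Now condition on the history before a round, and on the adversary's choice of $P$, $c$ and $B$. Write the rules of $h$ as $(t_j,b_j)$. Let $W_j$ be the set of instances $y$ such that rule $j$ becomes current on $y$, the instance $y$ satisfies $t_j$, and $\varphi(y)\ne b_j$. A satisfied rule that becomes current stays current until Evaluate stops. So the sets $W_j$ are disjoint, and a demotion occurs exactly on their union.

Suppose that the learner errs on $x$ and that $\mathrm{cert}_{\varphi,c}(x)\le B$. By Proposition 5(b), some rule $j$ becomes current on $x$ with $\varphi(x^{t_j})\ne b_j$. When it first becomes current, $x^{t_j}$ agrees with every value read so far. Evaluate is deterministic, so rule $j$ also becomes current on $x^{t_j}$. Hence $x^{t_j}\in W_j$.

By Lemma 14, the conditional probability of such an error is at most
$$\sum_jP(\{x:x^{t_j}\in W_j\})\le\sigma^{-r}\sum_jP(W_j)=\sigma^{-r}\Pr[\text{a demotion occurs in this round}].$$
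Taking expectations and summing over all rounds gives the bound $\ell N\sigma^{-r}$. ∎
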